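\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ins}[1]{\,\mathsf{#1}\,}
\newcommand{\prog}[1]{\,\mathrm{#1}\,}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cell}[1]{\langle #1\rangle}

\title{Tight Bounds on $K$ in Strong $K$-Step Opacity\\
of Nondeterministic Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
Han, Zhang and Li introduced a notion of strong $K$-step opacity ($K$-SSO) for partially observed nondeterministic finite-state automata.
They showed that it stops depending on $K$ at $K=|\hat X|2^m-1$, where $m$ is the number of non-secret states and $\hat X$ is the set of states reachable from the secret ones.
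We determine how far this bound can be lowered.
Call the least $K$ for which a system is not $K$-SSO its critical delay.
First, over unrestricted alphabets, the largest finite critical delay with $s\ge1$ secret states is $(1+o(1))(s+m/2)2^m$ as $m\to\infty$.
For $n$ states in total it is $(1/4+o(1))n2^n$.
Second, for all sufficiently large $s$ and $m$, the order $(s+m)2^m$ is already attained with two observable events and one unobservable event.
Thus the bound is optimal up to a constant factor even over a fixed alphabet.
Third, for the two earlier notions of $K$-SSO, formulated in terms of runs, the exact bound over unrestricted alphabets is $2^m-1$, whatever the number of secret states.
Our construction also gives $n$-state nondeterministic automata over two letters whose shortest mortal words have length $\Omega(2^n)$, which is optimal up to a constant factor.

\tableofcontents

\section{Introduction}\label{sec1}

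A system is opaque if an intruder who knows its model and sees some of its events cannot establish that something secret has happened.
Later observations may expose a secret that was hidden when it occurred.
For this reason, $K$-step opacity~\cite{SH} protects a visit to a secret state for $K$ further observable events.
In a finite automaton, a secret that can leak at all can leak within a bounded delay.
The size of this delay tells a designer which values of $K$ give different requirements, and how deep a search for a violation has to go.

Upper bounds on the delay are known for several notions.
Consider a system with $n=s+m$ states, of which $s$ are secret.
For standard $K$-step opacity, Yin and Lafortune~\cite{YL} obtained the bound $2^n-2$.
For the strong $K$-step opacity ($K$-SSO) of Falcone and Marchand~\cite{FM}, Ma, Yin and Li~\cite{MYL} obtained $n(2^n-1)$.
The smaller value $n(2^m-1)$ is given in~\cite[Section~3.4]{HZL}, both for that notion and for a stronger one due to Zhang.

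Han, Zhang and Li~\cite{HZL} (see also~\cite{HZL22}) proposed a third notion of $K$-SSO, in which the run that covers a secret visit must be non-secret only from a corresponding point onwards.
They verify it on a concurrent composition whose states are pairs of a state in $\hat X$ and a set of non-secret states.
Here $\hat X$ is the set of states reachable from the secret states.
Counting the pairs gives the bound $|\hat X|2^m-1$.

It is natural to suspect that the factor $|\hat X|$ is an artifact of this count.
With few secret states it makes the bound of order $n2^n$, which is more than the number of states of any observer.
We show that the factor can indeed be removed for the two earlier notions, but that it is needed for the third.
Write $\kappa(G)$ for the least $K$ such that $G$ is not $K$-SSO in the sense of~\cite{HZL}.
Our contributions, all for nondeterministic systems, are the following.

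\begin{itemize}
\item We prove that a finite $\kappa(G)$ is less than $(s+r/2+1)2^m$, where $r$ is the number of non-secret states in $\hat X$.
For every $s\ge1$ we construct systems, with exponentially many events, for which $\kappa(G)=(1-o(1))(s+m/2)2^m$ as $m\to\infty$.
Hence the largest finite value on $n$ states is $(1/4+o(1))n2^n$ (Corollary~\ref{co:sharp}).

\item Our main construction reaches the same order with two observable events and one unobservable event (Theorem~\ref{th:binary}).
For all large $m$, it gives $\kappa(G)=\Omega(m2^m)$ with a constant number of secret states, and $\kappa(G)=\Omega(|\hat X|2^m)$ for every prescribed $|\hat X|\ge3$.

\item We prove that the two earlier notions of $K$-SSO, formulated in terms of runs, coincide with strong infinite-step opacity once $K\ge2^m-1$.
This value is exact if $m$ observable events are allowed, and optimal up to a constant factor with two (Theorems~\ref{th:old} and~\ref{th:oldlower}).
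\end{itemize}

\begin{remark}\label{re:related}
Known lower bounds for opacity, such as the conditional ones in~\cite{BMO}, concern the time needed for verification.
The closest work on lengths concerns shortest rejected words~\cite{EKSW,KRS} and shortest \emph{mortal} words, that is, words that label no path of a nondeterministic automaton.
On $n$ states, a shortest mortal word can have length $2^n-1$.
This was shown with exponentially many letters in~\cite{III} and with $n$ letters by Ryzhikov~\cite{Ry}.
Ryzhikov also obtained $2^{(n-4)/2}$ with three letters and $2^{(n-2)/3}$ with two, and asked for the true behavior in these cases.
These are the best bounds for two and three letters that we know of.
Corollary~\ref{co:mortal} shows that the answer is $\Theta(2^n)$.

We borrow several ideas.
Reading the set of active states as a counter, shifting it, and punishing a wrong letter by activating many states are all in~\cite{Ry}.
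Letting a nondeterministic automaton catch the errors in a computation goes back to~\cite{MS}.
Marking a position by a short pattern that the data must avoid is the principle of prefix-synchronized codes~\cite{Gi}.
Our upper bounds use backward state sets, as does the two-way observer of~\cite{YL}.
The new ingredients are a counter that loses only a constant factor, and a way of making the secret run travel over the counter's own states, which gains the factor $m$.
\end{remark}

Section~\ref{sec2} fixes the notation.
Section~\ref{sec3} treats unrestricted alphabets, and Section~\ref{sec4} treats two observable events.
Section~\ref{sec5} deals with the earlier notions, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

A \emph{system} is a nondeterministic finite-state automaton (NFA) $G=(X,\Sigma,\delta,X_0)$ with state set $X$, event set $\Sigma$, transition function $\delta:X\times\Sigma\to2^X$ and initial states $X_0$.
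The events are partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$.
The states are partitioned into secret states $X_S$ and non-secret states $X_{NS}$.
The set $\hat X$ consists of $X_S$ and all states reachable from it.
We put
\[
n=|X|,\qquad s=|X_S|,\qquad m=|X_{NS}|,\qquad r=|\hat X\cap X_{NS}|.
\]
For sets of states $U$ and $V$, the notation $U\xrightarrow{c}V$ means that there is a $c$-transition from every state of $U$ to every state of $V$.
We omit the braces around singletons.

A \emph{run} is a finite path of $G$, possibly of length zero.
Its \emph{observation} is the sequence of its observable events.
A run is \emph{non-secret} if all its states, including the first and the last, are non-secret.
For $w\in\Sigma_o^*$ we use four sets, each defined from the runs with observation $w$:
\begin{itemize}
\item $E(w)$ is the set of last states of such runs from $X_0$;
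\item $Q(w)$ is the set of last states of such non-secret runs from $X_0$;
\item $Z(w)$ is the set of last states of such runs from $X_0\cap X_S$;
\item $B(w)$ is the set of all states at which such a non-secret run starts.
\end{itemize}
A state lies in $B(wv)$ exactly when a non-secret run with observation $w$ leads from it into $B(v)$.
Consequently,
\begin{equation}\label{eq:cong}
B(v)=B(v')\quad\Longrightarrow\quad B(wv)=B(wv').
\end{equation}

We write $[i,j]$ for $\{i,i+1,\dots,j\}$.
States that are not reachable from $X_0$ have no effect on opacity, and may be deleted from the systems that we construct.

\section{The largest critical delay}\label{sec3}

\subsection{The notion of critical delay}

The following is Definition~3 of~\cite{HZL} in the above notation.

\begin{definition}\label{de:sso}
A pair $(u,v)\in\Sigma_o^*\times\Sigma_o^*$ is a \emph{leak} if some run with observation $v$ starts in $E(u)\cap X_S$, and $E(u)\cap B(v)=\emptyset$.
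The system is \emph{$K$-SSO} if it has no leak with $|v|\le K$.
\end{definition}

\begin{definition}
The \emph{critical delay} $\kappa(G)$ is the least $|v|$ over all leaks $(u,v)$ of $G$, or $\infty$ if there is no leak.
We denote by $\kappa(s,m)$ the largest finite critical delay of a system with at most $s$ secret and at most $m$ non-secret states.
\end{definition}

Thus $G$ is $K$-SSO if and only if $K<\kappa(G)$.
The number $\kappa(s,m)$ is the least $K^*$ such that $K$-SSO and $\min\{K,K^*\}$-SSO agree for all $K$ and all systems of that size.
The result of~\cite[Section~3.4]{HZL} says that a finite $\kappa(G)$ is at most $(s+r)2^m-1$.

We will repeatedly use one immediate consequence of Definition~\ref{de:sso}.
If $E(\epsilon)=X_0$, then
\begin{equation}\label{eq:leak}
(\epsilon,v)\text{ is a leak}\quad\Longleftrightarrow\quad Q(v)=\emptyset\text{ and }Z(v)\ne\emptyset.
\end{equation}

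\subsection{An upper bound}

\begin{theorem}\label{th:upper}
If $\kappa(G)$ is finite, then $\kappa(G)\le(s+r/2+1-2^{-r})2^m-1$.
\end{theorem}

\begin{proof}
Let $(u,c_1\cdots c_k)$ be a leak with $k=\kappa(G)$.
Choose states $x_0,\dots,x_k$ such that $x_0\in E(u)\cap X_S$ and a run with observation $c_i$ leads from $x_{i-1}$ to $x_i$.
All of them lie in $\hat X$.
Put $B_i=B(c_{i+1}\cdots c_k)$ for $0\le i\le k$.

Suppose that $i<j$ and $B_i=B_j$, and that $x_i=x_j$ or $x_i\in B_j$.
In both cases a run with observation $c_{j+1}\cdots c_k$ starts at $x_i$.
Hence a run with observation $v'=c_1\cdots c_ic_{j+1}\cdots c_k$ starts at $x_0$.
By~\eqref{eq:cong}, $B(v')=B_0$.
So $(u,v')$ is a leak, contrary to the minimality of $k$.

Now fix $U\subseteq X_{NS}$ and consider the indices $i$ with $B_i=U$.
We have shown that their states $x_i$ are distinct, and that only the last of them can lie in $U$.
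There are therefore at most $|\hat X\setminus U|$ such indices, plus one if $U$ meets $\hat X$.
Summing over $U$ gives $k+1\le s2^m+r2^{m-1}+2^m-2^{m-r}$.
\end{proof}

This bound equals that of~\cite{HZL} for $r\le1$ and is smaller for $r\ge2$.

\subsection{An asymptotically matching lower bound}

\begin{theorem}\label{th:lower}
Let $s\ge1$ and $1\le t\le m-2$.
There is a system with $s$ secret states, $m$ non-secret states, $k$ observable events and one unobservable event whose critical delay is
\[
k=\Bigl(s-1+\frac{m-t}{2}\Bigr)(2^m-2^{m-t})-2(s+m-t)+4 .
\]
\end{theorem}

\begin{proof}
Let $X_{NS}=N=[1,m]$ and $X_S=\{g\}\cup S$ with $|S|=s-1$.
Put $A=[1,t]$ and $U_0=N\setminus\{m-1\}$.
Consider the pairs $(x,U)$ such that
\[
U\subseteq N,\qquad U\cap A\neq\emptyset,\qquad U\notin\{N,U_0\},\qquad x\in S\cup(U\setminus A).
\]
There are $2^m-2^{m-t}$ sets that meet $A$, and the average of $|U\setminus A|$ over them is $(m-t)/2$.
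The two excluded sets would contribute $2(s+m-t)-3$ pairs.
Hence there are $k-1$ pairs.
List them as $(x_1,U_1),\dots,(x_{k-1},U_{k-1})$ in order of non-increasing $|U|$, beginning with $U_1=N\setminus\{m\}$.
Put $x_0=x_k=g$ and $U_k=\emptyset$.

The observable events are $c_0,\dots,c_{k-1}$, the unobservable event is $\tau$, and $X_0=U_0\cup\{g\}$.
The transitions are
\begin{equation}\label{eq:trans}
x_j\xrightarrow{c_j}x_{j+1},\qquad U_j\cap A\xrightarrow{c_j}U_{j+1},\qquad N\setminus U_j\xrightarrow{c_j}N\qquad(0\le j<k),
\end{equation}
together with $1\xrightarrow{c_0}g$ and $g\xrightarrow{\tau}m$.

We first show that there is no leak $(u,v)$ with $u\neq\epsilon$.
We have $E(c_0)\supseteq U_1\cup\{m\}=N$.
For $j\ge1$ we have $E(c_j)\supseteq N$, because $U_0\not\subseteq U_j$.
Since no $U_j$ equals $N$, every event maps $N$ onto $N$ by transitions inside $N$.
Thus $E(u)\supseteq N$ for all $u\ne\epsilon$, and $B(v)$ is a nonempty subset of $N$ for all $v$.

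Since $m\in U_0$, we have $E(\epsilon)=X_0$, so~\eqref{eq:leak} describes all leaks.
Say that $v$ is \emph{at stage $i$} if $Q(v)=U_i$ and $Z(v)=\{x_i\}$, where for $i\in\{0,k\}$ the second condition reads $Z(v)=\{g,m\}$.
The empty word is at stage $0$.
A word at stage $i$ gives a leak exactly when $i=k$.
Let $v$ be at stage $i<k$ and append $c_j$.

If $U_i\not\subseteq U_j$, then $Q(vc_j)=N$, and $Q$ equals $N$ on all extensions.
Suppose that $U_i\subseteq U_j$; for $i=0$ this forces $j=0$.
Then $Z(v)\subseteq X_S\cup(U_j\setminus A)$, so the only $c_j$-transition that can leave $Z(v)$ is the first one in~\eqref{eq:trans}.
If $x_j\ne x_i$, then $Z$ becomes empty and stays empty.
If $x_j=x_i$, then $j\le i$ by the order of the list.
In this case $vc_j$ is at stage $j+1$, because $U_i$ meets $A$ and $x_{j+1}$ is secret or belongs to $U_{j+1}$.

On the way to a leak, each event therefore raises the stage by at most one.
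The word $c_0\cdots c_{k-1}$ reaches stage $k$, so the critical delay is $k$.
\end{proof}

\begin{corollary}\label{co:sharp}
Over unrestricted alphabets, and uniformly in $s\ge1$,
\[
\kappa(s,m)=\Bigl(1+O\Bigl(\frac{\log m}{m}\Bigr)\Bigr)\Bigl(s+\frac m2\Bigr)2^m\qquad\text{as }m\to\infty.
\]
The largest finite critical delay of a system with $n$ states is $(1/4+o(1))n2^n$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{th:upper} with $r\le m$, and Theorem~\ref{th:lower} with $t=\lceil\log_2m\rceil$.
For $s+m=n$, the upper bound is less than $(n+s+2)2^{n-s-1}$.
A leak requires $s\ge1$, so this is at most $(n+3)2^{n-2}$.
Taking $s=1$ gives the matching lower bound.
\end{proof}

\begin{example}
Take $s=1$, $m=8$ and $t=2$.
Theorem~\ref{th:lower} gives a system with nine states that is $565$-SSO but not $566$-SSO.
Its state set has only $512$ subsets.
\end{example}

\section{Systems with two observable events}\label{sec4}

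\subsection{Statement and a first reduction}

Theorem~\ref{th:lower} uses a separate event for every step.
In this section we show that a fixed alphabet costs only a constant factor.

\begin{theorem}\label{th:binary}
There are constants $\gamma>0$, $s_0$ and $m_0$ such that the following systems exist for every $m\ge m_0$.
Each has two observable events, one unobservable event and at most $m$ non-secret states.
\begin{enumerate}[(a)]
\item A system $G$ with at most $s_0$ secret states and $\gamma m2^m\le\kappa(G)<\infty$.
\item For every $s\ge2$, a system $G$ with $s$ secret states, $|\hat X|=s+1$ and $\gamma s2^m\le\kappa(G)<\infty$.
\end{enumerate}
Consequently, for $s\ge s_0$ and $m\ge m_0$, the largest finite critical delay over this alphabet with at most $s$ secret and $m$ non-secret states is $\Theta((s+m)2^m)$.
\end{theorem}

The first lemma lets us disregard all leaks $(u,v)$ with $u\neq\epsilon$.
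For a system $H$ without unobservable events, let $\lambda(H)$ be the least length of a word $w$ with $Q(w)=\emptyset$ and $Z(w)\neq\emptyset$.
This is the length of a shortest violation of strong initial-state opacity~\cite{HZZLC}.

\begin{lemma}\label{le:mask}
Let $H$ have no unobservable events, and let $1\le\lambda(H)<\infty$.
By adding one secret state, two non-secret states and one unobservable event, one obtains a system $G$ with $\kappa(G)=\lambda(H)$.
The set $\hat X$ grows by two states.
\end{lemma}

\begin{proof}
Add a non-secret initial state $z$, a secret state $g$, a non-secret state $z'$ and an unobservable event $\tau$.
Add the transitions $z\xrightarrow{c}g\xrightarrow{\tau}z'\xrightarrow{c}z'$ for all $c\in\Sigma_o$.
If $u\ne\epsilon$, then $z'\in E(u)\cap B(v)$ for every $v$, so $(u,v)$ is not a leak.
The new states change neither $Q(v)$ nor $Z(v)$ for $v\ne\epsilon$, and $z\in Q(\epsilon)$.
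The claim follows from~\eqref{eq:leak}.
\end{proof}

It remains to make $\lambda(H)$ large.
We first write programs for a tape machine, and then translate them into systems.
The tape will represent $Q(w)$, and a set of tokens will represent $Z(w)$.

\subsection{A counter on a cyclic tape}

Fix $L\ge16$, and put $\ell=\lceil\log_2L\rceil+2$ and $d=L-\ell-1$.
Then $4L\le2^\ell<8L$ and $\ell\le L/2$.
The \emph{cells} are the elements of $\ZZ_L$, written $0,\dots,L-1$.

A \emph{configuration} $(Y,h,T)$ consists of a set $Y$ of \emph{occupied} cells, called the \emph{tape}, a head position $h\in\ZZ_L$, and a set $T\subseteq Y\cup\{*\}$ of \emph{tokens}.
The symbol $*$ stands for a token held by the head.
Cells outside $Y$ are \emph{empty}.
The instructions are as follows.
\begin{center}
\begin{tabular}{ll}
$\mathsf{right}$, $\mathsf{left}$ & the \emph{moves}: replace $h$ by $h+1$ and $h-1$, respectively;\\
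$?W$, for $W\subseteq\ZZ_L$ & a \emph{test}: can be executed only if $(h+W)\cap Y=\emptyset$;\\
$\mathsf{set}$ & add $h$ to $Y$;\\
$\mathsf{clear}$ & remove $h$ from $Y$ and from $T$;\\
$\mathsf{lift}$ & if $h\in T$, add $*$ to $T$;\\
$\mathsf{drop}$ & add $h$ to $Y$, and if $*\in T$, replace $*$ by $h$ in $T$.
\end{tabular}
\end{center}
All instructions preserve $T\subseteq Y\cup\{*\}$, and an empty $T$ stays empty.
A \emph{program} is a regular expression over instructions, with $\mid$ denoting choice.
A \emph{computation} of a program from a configuration is a word of the program in which all tests succeed.

The machine can test that a cell is empty, but cannot test that it is occupied.
This restriction comes from automata: an active state can punish a wrong letter, and an inactive state cannot.
We therefore mark the origin of the tape by empty cells.

A \emph{gap} is a set of $\ell$ cyclically consecutive empty cells.
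Let $M=[d+1,L-1]$.
A tape is \emph{safe} if it has no gap other than possibly $M$.
It is \emph{legal} if it is safe and $M$ is a gap.
Every superset of a safe tape is safe, and every legal tape contains $0$ and $d$.
We order tapes by the value $\sum_{i\in Y}2^i$, so the greatest legal tape is $[0,d]$.

A cell $f$ of a legal tape $Y$ is \emph{removable} if $f\in Y\cap[1,d-1]$ and $Y$ meets $[f+1,f+\ell-1]$.

\begin{lemma}\label{le:order}
A legal tape without a removable cell is the least legal tape.
If $Y$ is legal and $f$ is its lowest removable cell, then
\[
Y^-=(Y\setminus\{f\})\cup[0,f-1]
\]
is the immediate predecessor of $Y$ among the legal tapes.
\end{lemma}

\begin{proof}
Let $Y'<Y$ be legal, and let $i$ be the highest cell in which they differ.
Then $i\in Y\setminus Y'$ and $1\le i\le d-1$.
Since $[i,i+\ell-1]$ is not a gap of $Y'$, both tapes meet $[i+1,i+\ell-1]$.
Hence $i$ is removable in $Y$.
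This proves the first claim.
It also gives $i\ge f$, and therefore $Y'\le Y^-$.

Clearly $Y^-<Y$, and $M$ is a gap of $Y^-$.
A gap of $Y^-$ that is not a gap of $Y$ contains $f$ but not $f-1$, so it equals $[f,f+\ell-1]$.
This is impossible because $f$ is removable.
Thus $Y^-$ is legal.
\end{proof}

We use the abbreviations
\begin{gather*}
\mathsf{zero}={?\{0\}},\qquad \mathsf{home}={?[-\ell,-1]},\qquad \mathsf{top}={?[1,\ell]},\\
\mathsf{pass}=\bigl(\mathsf{zero}\mid{?[1,\ell-1]}\bigr),\qquad
\mathsf{rear}=\bigl({?\{1-\ell\}}\mid{?[1-2\ell,-\ell]}\bigr).
\end{gather*}
On a safe tape, a test of $\ell$ consecutive cells succeeds exactly when the tape is legal and the tested cells are $M$.
For $\mathsf{home}$ this means $h=0$, for $\mathsf{top}$ it means $h=d$, and for the second alternative of $\mathsf{rear}$ it means $h+1-\ell=0$.
On a legal tape, $\mathsf{pass}$ fails at $h\in[1,d-1]$ exactly when $h$ is removable.

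The decrement program is
\begin{align*}
\prog{SCAN}={}&\ins{right}(\ins{pass}\ins{right})^*,\\
\prog{DEC}={}&\prog{SCAN}\ins{set}\;(\ins{rear}\ins{right}\ins{zero})^*\ins{rear}\ins{right}\ins{set}\\
&\ins{left}(\ins{zero}\ins{left})^*\ins{clear}\;(\ins{left}\ins{set})^+\ins{home}.
\end{align*}
It must never leave a second gap, since that would serve as a false origin.
Before clearing a cell, it therefore sets a cell fewer than $\ell$ positions higher.
The test $\mathsf{rear}$ enforces this distance without any additional memory.

\begin{lemma}\label{le:dec}
Let $Y$ be a legal tape other than the least one, and let $T\subseteq\{*\}$.
Every computation of $\prog{DEC}$ from $(Y,0,T)$ ends in a configuration $(Y',0,T)$ with $Y'$ legal and $Y'\ge Y^-$.
Some computation ends with $Y'=Y^-$.
\end{lemma}

\begin{proof}
No instruction of $\prog{DEC}$ changes $T$.
Let $f$ be the lowest removable cell.
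The scan stops at some $j\in[1,f]$, and cell $j$ is set.
The head then makes $k\ge1$ moves to the right, each preceded by $\mathsf{rear}$, on the safe tape $Y\cup\{j\}$.
An $\ell$-th such test would have $h+1-\ell=j$.
Both of its alternatives would fail, since $j$ is occupied and $j\ne0$.
Hence $k\le\ell-1$.

The cells in $[j+1,j+k-1]$ have been tested empty, and cell $j+k$ is set.
On its way back to the instruction $\mathsf{clear}$, the head cannot pass the occupied cell $j$.
So it clears either an empty cell in $[j+1,j+k-1]$ or the cell $j$.
After the next $\mathsf{set}$, the tape contains $Y$ in the first case, and $(Y\setminus\{j\})\cup\{j-1,j+k\}$ in the second.
The latter set is safe, because a new gap would contain $j$ and hence lie within $[j,j+k-1]$.

The final test $\mathsf{home}$ is thus made on a safe tape.
So the head is at $0$, the tape $Y'$ is legal, and
\[
Y'\supseteq(Y\setminus\{j\})\cup[0,j-1].
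\]
For $j=f$ the right side is $Y^-$.
For $j<f$ it contains $Y\cap[f,d]$, which is greater than $Y^-$.

To obtain $Y^-$, take $j=f$, let $f+k$ be the next occupied cell, clear $f$, and stop on first reaching $0$.
Only the tests $\mathsf{rear}$ need checking.
At each of them, the integer $i=h+1-\ell$ lies in $[f-\ell+1,f-1]$.
If $i<0$, then cell $i$ belongs to $M$ and is empty.
If $i=0$, the second alternative succeeds.
If $i>0$, then cell $i$ is empty, since otherwise it would be a removable cell below $f$.
\end{proof}

\subsection{Slowing the counter down}

The marker $M$ leaves only about $2^L/L$ legal tapes.
One lap of the head per decrement recovers the lost factor $L$.
To gain a second factor $L$, we make a token travel from cell $0$ to cell $d$, advancing by only one occupied cell per lap.
Define
\begin{align*}
\prog{LAP}={}&\ins{right}^+\ins{home},\\
\prog{HOP}={}&\ins{right}^*\ins{lift}\ins{right}(\ins{zero}\ins{right})^*\ins{drop}\ins{right}^*\ins{home},\\
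\prog{SWEEP}={}&\bigl((\ins{zero}\mid\ins{clear}\ins{set})\ins{right}\bigr)^+\ins{top},\\
\prog{WALK}={}&\ins{drop}\prog{HOP}^*\ins{right}^*\ins{top}\ins{lift}\prog{SWEEP}\ins{right}^*\ins{home}.
\end{align*}

\begin{lemma}\label{le:walk}
Let $Y$ be legal and $T\subseteq\{*\}$.
Every computation of $\prog{WALK}$ from $(Y,0,T)$ ends in a configuration $(Y',0,T')$ with $Y'\supseteq Y$ legal and $T'\subseteq\{*\}$.
If $T'\ne\emptyset$, it makes at least $L(|Y|-1)$ moves.
Some computation leads from $(Y,0,\{*\})$ back to $(Y,0,\{*\})$.
\end{lemma}

\begin{proof}
Each $\mathsf{clear}$ is immediately followed by $\mathsf{set}$.
So at every test the tape contains $Y$ and is safe.
It follows that the computation ends at cell $0$ with a legal tape.
It also follows that each $\prog{HOP}$ starts and ends at $0$, and hence makes at least $L$ moves.
Likewise, $\prog{SWEEP}$ starts and ends at $d$ and treats every cell.
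Each cell is found empty or is cleared, so no token remains on the tape and $T'\subseteq\{*\}$.

Let $0=y_0<y_1<\dots<y_q=d$ be the elements of $Y$.
We claim that $T\subseteq[0,y_i]$ after the first $\mathsf{drop}$ and $i\le q$ hops.
This is clear for $i=0$.
Suppose that it holds for some $i<q$.
The next hop can add a token only by lifting at a cell in $[0,y_i]$.
The head then cannot pass the occupied cell $y_{i+1}$ before dropping, which proves the claim.

After fewer than $q$ hops, $T$ therefore contains neither $d$ nor $*$.
In that case the last $\mathsf{lift}$ has no effect, and $T'=\emptyset$.
This proves the bound on the number of moves.

For the last statement, make $q$ hops, lifting at $y_{i-1}$ and dropping at $y_i$ in the $i$-th.
In the sweep, choose $\mathsf{zero}$ at every empty cell.
\end{proof}

Our two main programs start from the configuration $([0,d],0,\{*\})$.
They are
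\[
\Pi_0=(\prog{LAP}\prog{DEC})^*\prog{FIN},\qquad
\Pi_1=(\prog{WALK}\prog{DEC})^*\prog{FIN},
\]
where $\prog{FIN}=\prog{SCAN}\ins{top}(\ins{clear}\ins{right})^*$.

\begin{lemma}\label{le:time}
Each of $\Pi_0$ and $\Pi_1$ has a computation that ends with $Y=\emptyset$ and $T=\{*\}$.
Every computation of $\Pi_0$ makes at least $2^{L-8}$ moves.
Every computation of $\Pi_1$ that ends with $T\neq\emptyset$ makes at least $L2^{L-10}$ moves.
\end{lemma}

\begin{proof}
By Lemmas~\ref{le:order}--\ref{le:walk}, one can descend through all legal tapes while keeping $T=\{*\}$.
The least one has no removable cell.
On it, $\prog{FIN}$ can scan to $d$ and then erase the tape.

For the lower bounds, let $\mathcal Y$ be the set of legal tapes other than the least one.
Consider a configuration $(Y,0,T)$ with $Y\in\mathcal Y$ and $T\subseteq\{*\}$, reached after some number of iterations of the outer loop.
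From it $\prog{FIN}$ has no computation, because its scan cannot reach $d$.
So another iteration follows.
Its $\prog{LAP}$ or $\prog{WALK}$ ends with a legal tape that is at least $Y$.
By Lemma~\ref{le:dec}, the iteration ends with $h=0$, with $T\subseteq\{*\}$, and with a legal tape that is at least $Y^-$.

The tape thus goes from the greatest legal tape to the least, descending by at most one place per iteration.
Hence every $Y\in\mathcal Y$ is the starting tape of one of these iterations.
That iteration makes at least $L$ moves in $\Pi_0$.
In $\Pi_1$ it makes at least $L(|Y|-1)$ moves, provided that $T$ never becomes empty.

It remains to count.
For $U\subseteq[1,d-1]$, the tape $U\cup\{0,d\}$ is legal unless $U$ misses $\ell$ consecutive cells of $[1,d-1]$.
This excludes a fraction of at most $L2^{-\ell}\le1/4$ of the sets $U$.
At least half of all sets $U$ have $|U|\ge(d-1)/2$.
So at least $2^{d-3}$ legal tapes satisfy $|Y|-1\ge(d+1)/2\ge L/4$.
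Of these, at least $2^{d-4}=2^{L-\ell-5}>2^{L-8}/L$ belong to $\mathcal Y$.
Both bounds follow.
\end{proof}

\subsection{Encoding the programs with two events}

Let $\Pi\in\{\Pi_0,\Pi_1\}$.
Represent $\Pi$ by a finite directed graph whose edges carry instructions, with a start node and a separate end node that has no outgoing edges.
An edge for the empty word carries the test $?\emptyset$.
We normalize the graph in two steps.
\begin{enumerate}
\item We make each edge carry an \emph{action}, that is, an instruction other than a move, followed by one move.
An edge with a move receives the action $?\emptyset$.
An edge with an action $\alpha$ is replaced by two consecutive edges $(\alpha,\mathsf{right})$ and $(?\emptyset,\mathsf{left})$.
\item We replace each node by two copies with \emph{signs} $+1$ and $-1$, both keeping its outgoing edges.
An edge enters the copy with sign $+1$ if it moves right, and the other copy if it moves left.
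The start node $p_0$ is the copy with sign $+1$.
Both copies of the end node are end nodes.
\end{enumerate}
Computations of $\Pi$ correspond to executable paths from $p_0$ to an end node, with the same final configuration.
Such a path has at least as many edges as the computation has moves.
The graph does not depend on $L$; only the sets in its tests do.

Let $\sigma(p)$ be the sign of a node $p$, and let $\sigma(e)$ be the sign of the source of an edge $e$.
Let $W_e$ be the set tested by $e$, with $W_e=\emptyset$ if its action is not a test.
Fix a sufficiently large even constant $D$.
Give the edges distinct \emph{codes} in $\ZZ_D$, so that the code of an edge is odd exactly when its endpoints have different signs.
Leave at least two residues unused.

\begin{definition}\label{de:H}
The system $H(\Pi,L)$ has two events $a$ and $b$, both observable.
Its states are:
\begin{itemize}
\item a trap $\top$;
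\item the states $\rho_i$ for $i\in\ZZ_L\setminus\{0\}$;
\item the pairs $(z,t)$ with a \emph{clock} $t\in\ZZ_D$, where $z$ is a node other than an end node, an edge, or one of the symbols $\mathrm{head}$ and $*$.
\end{itemize}
The secret states are the pairs $(*,t)$.
Put $\rho_0=(\mathrm{head},0)$, and for $i\in\ZZ_L$ put
\[
\cell{i}=\{\rho_i\}\cup\{(e,0): e\text{ is an edge and }i\in\sigma(e)W_e\}.
\]
The initial states are $(p_0,0)$, $(*,0)$ and the elements of $\cell0,\dots,\cell d$.

The $a$-transitions are $\top\to\top$, $\rho_i\to\rho_{-i}$ for $i\ne0$, and $(z,t)\to(z,t+1)$.
The $b$-transitions are as follows, where in (iii)--(vi) $e$ ranges over all edges, leads from $p$ to $p'$, and has code $t$ and action $\alpha$.
\begin{enumerate}[(i)]
\item $\top\to\top$, and $\rho_i\to\cell{i-1}$ for $i\ne0$.
\item $(p,t)\to\top$ whenever $t$ is not the code of an edge leaving the node $p$.
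\item $(e,t)\to\top$.
\item $(p,t)\to(p',0)$ unless $p'$ is an end node; also $(p,t)\to\cell{-1}$ if $\alpha\in\{\mathsf{set},\mathsf{drop}\}$.
\item $(\mathrm{head},t)\to\cell{-1}$ unless $\alpha=\mathsf{clear}$; also $(\mathrm{head},t)\to(*,0)$ if $\alpha=\mathsf{lift}$.
\item $(*,t)\to\cell{-1}$ if $\alpha=\mathsf{drop}$, and $(*,t)\to(*,0)$ otherwise.
\end{enumerate}
\end{definition}

The system has $D$ secret states and $L+C$ non-secret states, where $C$ and $D$ do not depend on $L$.
The event $a$ permutes the secret states and permutes the non-secret states, and $a^D$ acts as the identity.

A \emph{block} is a word $a^jb$.
It \emph{encodes} the edge with code $j\bmod D$, if there is one.
A sequence of blocks encodes the corresponding sequence of edges.

\begin{lemma}\label{le:sim}
In $H(\Pi,L)$ the following hold.
\begin{enumerate}[(a)]
\item If $w$ encodes a computation of $\Pi$ that ends with $Y=\emptyset$ and $T=\{*\}$, then $Q(w)=\emptyset$ and $Z(w)\ne\emptyset$.
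\item If $Q(w)=\emptyset$, then a prefix of $w$ encodes a computation of $\Pi$.
If moreover $Z(w)\ne\emptyset$, then this computation ends with $T\neq\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ encode an executable path from $p_0$ to a node $p$, ending in the configuration $(Y,h,T)$.
We show by induction that
\begin{equation}\label{eq:inv}
\begin{aligned}
Q(w)&=\{(p,0)\}\cup\bigcup_{y\in Y}\cell{\sigma(p)(y-h)},\\
Z(w)&=\{(*,0)\}\cup\bigcup_{y\in T\setminus\{*\}}\cell{\sigma(p)(y-h)},
\end{aligned}
\end{equation}
where $(p,0)$ is omitted if $p$ is an end node, and $(*,0)$ is omitted if $*\notin T$.
This holds for $w=\epsilon$.
Suppose that it holds for $w$ and that $p$ is not an end node, and append a block.

If the block encodes no edge leaving $p$, then rule (ii) puts $\top$ into $Q$.
Otherwise, let it encode the edge $e$ from $p$ to $p'$.
By~\eqref{eq:inv}, $(e,0)\in Q(w)$ if and only if $(h+W_e)\cap Y\ne\emptyset$.
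So if the test of $e$ fails, rule (iii) puts $\top$ into $Q$.

Suppose that $e$ is executable.
Then $(e,0)\notin Q(w)$, and also $(e,0)\notin Z(w)$ because $T\setminus\{*\}\subseteq Y$.
The states $(e',0)$ with $e'\ne e$ have no run under the block.
The new head position is $h'=h+\sigma(p')$.
For a cell $y\ne h$, the parity of the code ensures that the letters $a$ take $\rho_{\sigma(p)(y-h)}$ to $\rho_{\sigma(p')(y-h)}$.
The letter $b$ takes this state to
\[
\cell{\sigma(p')(y-h)-1}=\cell{\sigma(p')(y-h')},
\]
as required.
The cell $h$ must now be represented by $\cell{\sigma(p')(h-h')}=\cell{-1}$.
By (iv) and (v), $Q$ receives this set exactly when the action is $\mathsf{set}$ or $\mathsf{drop}$, or when $h\in Y$ and the action is not $\mathsf{clear}$.
By (v) and (vi), $Z$ receives it exactly when $h\in T$ and the action is not $\mathsf{clear}$, or when $*\in T$ and the action is $\mathsf{drop}$.
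The same two rules put $(*,0)$ into $Z$ exactly when the new token set contains $*$.
Runs entering $(*,0)$ are secret and contribute nothing to $Q$.
Rule (iv) updates the node.
This proves~\eqref{eq:inv}, and (a) follows.

For (b), write $w$ as a sequence of blocks followed by a power of $a$.
Suppose that no prefix encodes a computation.
Then either some block puts $\top$ into $Q$, where it remains, or the blocks encode an executable path to a node $p$ that is not an end node.
In the latter case $Q(w)$ contains a state $(p,t)$.
In both cases $Q(w)\ne\emptyset$.
Finally, if the encoded computation ends with $T=\emptyset$, then $Z$ is empty from that prefix onwards.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:binary}]
In each part take $L=m-C-2$, where $C$ is the constant of the program used.

(a) By Lemmas~\ref{le:time} and~\ref{le:sim}, $L2^{L-10}\le\lambda(H(\Pi_1,L))<\infty$.
Lemma~\ref{le:mask} gives the required system, with $D+1$ secret states.

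(b) Delete the secret states of $H(\Pi_0,L)$; this does not change $Q$.
Add secret states $g_1,\dots,g_{s-1}$, of which $g_1$ is initial, with the transitions
\[
g_i\xrightarrow{a}g_{\min\{i+1,s-1\}},\qquad g_{s-1}\xrightarrow{b}g_1 .
\]
In the resulting system $H$, we have $Z(w)\ne\emptyset$ exactly when every block of $w$ has length at least $s-1$.
Any encoding can be padded to this form by inserting powers of $a^D$.
Lemmas~\ref{le:time} and~\ref{le:sim} therefore give $(s-1)2^{L-8}\le\lambda(H)<\infty$.
Lemma~\ref{le:mask} yields a system with $s$ secret states and $|\hat X|=s+1$.

The last statement follows by taking the better of the two systems and applying Theorem~\ref{th:upper}.
\end{proof}

\begin{remark}
The systems in Theorem~\ref{th:binary}(a) have $O(n)$ transitions.
By~\cite[Theorem~3.1]{HZL}, $\kappa(G)$ is the least number of observable steps needed to reach a state of the form $(\cdot,\emptyset)$ in the concurrent composition.
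For these systems, the composition thus has depth $\Omega(n2^n)$, so building it on the fly cannot avoid that many states.
Any method that writes out a leaking run also needs time $\Omega(n2^n)$.
We make no such claim for algorithms that only answer yes or no.
\end{remark}

The counter alone gives the bound on mortal words announced in Remark~\ref{re:related}.

\begin{corollary}\label{co:mortal}
For every sufficiently large $n$, there is an NFA with $n$ states and two letters that has a mortal word, and whose shortest mortal word has length $\Omega(2^n)$.
\end{corollary}

\begin{proof}
Delete the secret states of $H(\Pi_0,L)$, and let $I$ be the remaining set of initial states.
Let $t_1$ and $t_2$ be two residues that are not codes.
Replace $\top$ by states $(\top,t)$, $t\in\ZZ_D$, whose clock is advanced by $a$.
Redirect rules (ii) and (iii) to $(\top,0)$.
Add $(\top,t_1)\xrightarrow{b}I$, and $(\top,t)\xrightarrow{b}(\top,0)$ for $t\ne t_1$.
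The number of states is $L$ plus a constant.

To find a mortal word, start from the set of all states and apply $b$, after which all clocks are $0$.
Choose an edge with action $\mathsf{clear}$ and even code $t_0$; one exists because both copies of every node were kept.
The block $a^{t_0}b$ removes $\rho_0$, moves every other $\rho_i$ to $\rho_{i-1}$, and creates no further state $\rho_j$.
A block enters a state $(e,0)$ only together with some $\rho_j$.
So after $L$ such blocks, only $(\top,0)$ and states $(p,0)$ of nodes can remain.
The word $a^{t_2}b\,a^{t_1}b$ maps these into $I$.
A word as in Lemma~\ref{le:sim}(a), which exists by Lemma~\ref{le:time}, then maps $I$ to $\emptyset$.

Conversely, every mortal word maps $I$ to $\emptyset$.
Let $w$ be a shortest word with the latter property.
If the image of $I$ under a prefix of $w$ contained $(\top,0)$, then its image under a longer prefix would contain $I$.
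A proper suffix of $w$ would then map $I$ to $\emptyset$, which is impossible.
Hence $Q(w)=\emptyset$ in $H(\Pi_0,L)$, and $|w|\ge2^{L-8}$ by Lemmas~\ref{le:time} and~\ref{le:sim}.
\end{proof}

\section{The earlier notions of \texorpdfstring{$K$}{K}-step opacity}\label{sec5}

We now show that the factor $|\hat X|$ is peculiar to Definition~\ref{de:sso}.
The \emph{age} of a run is the number of observable events after its last secret state, or $\infty$ if the run is non-secret.
In the next definition all runs start in $X_0$, and an \emph{observation of $G$} is the observation of such a run.

\begin{definition}\label{de:old}
A system $G$ is
\begin{enumerate}
\item \emph{$K$-SSO in the sense of Falcone and Marchand}~\cite{FM} if every observation of $G$ is produced by a run of age greater than $K$;\footnote{The notion was introduced for deterministic systems, and we extend it run by run. Definition~1 of~\cite{HZL} extends it in terms of event strings. The two extensions agree on deterministic systems. For nondeterministic systems our statements concern only the one given here.}
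\item \emph{$K$-SSO in the sense of Zhang} (see~\cite[Definition~2]{HZL}) if every observation produced by a run of age at most $K$ is also produced by a non-secret run;
\item \emph{strongly infinite-step opaque} (Inf-SSO)~\cite{MYL} if every observation of $G$ is produced by a non-secret run.
\end{enumerate}
\end{definition}

Following Balun and Masopust~\cite{BM}, we call a system \emph{normal} if it has no unobservable transition from a secret state to a non-secret state.
They identified these transitions as the cause of the difference between strong $0$-step opacity and current-state opacity.

\begin{theorem}\label{th:old}
Let $K\ge2^m-1$.
Both notions of $K$-SSO in Definition~\ref{de:old} are equivalent to Inf-SSO.
For normal systems, so is the notion of Definition~\ref{de:sso}.
\end{theorem}

\begin{proof}
In Definition~\ref{de:old}, item 3 implies item 2, and item 2 implies item 1.
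Suppose that $G$ is not Inf-SSO.
For an observation $w$ of $G$, let $\phi(w)$ be the largest age of a run from $X_0$ that produces it.
Choose $w$ so that $k=\phi(w)$ is least; then $k$ is finite.
To show that item 1 fails, it suffices to prove $k\le2^m-1$.

Write $w=uc_1\cdots c_k$ and $B_i=B(c_{i+1}\cdots c_k)$.
Let $F$ be the set of last states of runs from $X_0$ with observation $u$ and positive age.
For any word $v$, a run from $X_0$ of age greater than $|v|$ produces $uv$ if and only if $F\cap B(v)\ne\emptyset$.
In particular, $F\cap B_0=\emptyset$.

Take a run of age $k$ producing $w$, and let $x_i$ be the state that it enters by $c_i$.
Then $x_i\in B_i$ for $1\le i\le k$.
Suppose that $B_i=B_j$ with $1\le i<j$, and put $v'=c_1\cdots c_ic_{j+1}\cdots c_k$.
Since $x_i\in B_j$, the word $uv'$ is an observation of $G$.
By~\eqref{eq:cong}, $B(v')=B_0$, so $\phi(uv')\le|v'|<k$, a contradiction.
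Hence $B_1,\dots,B_k$ are distinct nonempty subsets of $X_{NS}$, and $k\le2^m-1$.

For normal systems, we show that Definition~\ref{de:sso} is equivalent to item 1 for every $K$.
A leak $(u,v)$ gives $\phi(uv)\le|v|$, so item 1 implies Definition~\ref{de:sso}.
Conversely, let $\phi(w)\le K$, and write $w=uv$ with $|v|=\phi(w)$.
Then a run with observation $v$ starts in $E(u)\cap X_S$.
With $F$ defined as above, $F\cap B(v)=\emptyset$.
In a normal system, every run ending in a non-secret state has positive age, so $F=E(u)\cap X_{NS}$.
Thus $(u,v)$ is a leak.
\end{proof}

Recall that standard $K$-step opacity is obtained from Definition~\ref{de:sso} by replacing $B(v)$ with the set of non-secret states at which some run with observation $v$ starts.

\begin{theorem}\label{th:oldlower}
Consider either notion of $K$-SSO in Definition~\ref{de:old}, or standard $K$-step opacity.
For every $m\ge1$, there is a system with one secret state, $m$ non-secret states and $m$ events, all observable, for which the notion first fails at $K=2^m-1$.
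For all large $m$, there is such a system with two events for which it first fails at some $K=\Omega(2^m)$.
\end{theorem}

\begin{proof}
Take an NFA with a set $N$ of $m$ states whose shortest mortal word has length $k$.
By~\cite[Theorem~4]{Ry}, one can have $k=2^m-1$ with $m$ letters.
By Corollary~\ref{co:mortal}, one can have $k=\Omega(2^m)$ with two.
Declare $N$ non-secret, add a secret state $g$ with $g\xrightarrow{c}N$ for every letter $c$, and make all states initial.

The state $g$ can occur only at the start of a run.
So each of the three notions fails exactly when some mortal word of the original NFA has length at most $K$ and labels a run from $g$.
A shortest mortal word does label a run from $g$, because deleting its first letter leaves a word that is not mortal.
Hence each notion first fails at $K=k$.
\end{proof}

In particular, the bound $2^n-2$ of~\cite{YL} for standard $K$-step opacity is optimal up to a constant factor with two events.

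\section{Concluding remarks}\label{sec6}

The bound $|\hat X|2^m-1$ of Han, Zhang and Li can be lowered by a factor of nearly two when most states of a large $\hat X$ are non-secret.
It cannot be lowered by more than a constant factor, even with two observable events.
Under their notion, a system with $n$ states can keep its secret for order $n2^n$ steps and then lose it.
Under the earlier strong notions, formulated in terms of runs, the limit is $2^m-1$ steps.
In each system that we built to separate these cases, there is just one unobservable transition.
It leads from a secret to a non-secret state, and Theorem~\ref{th:old} shows that such a transition is necessary.

Two questions remain.
The constant $\gamma$ in Theorem~\ref{th:binary} is very small, since each auxiliary state of the encoding halves it, and we do not know the best constant for two observable events.
Also, our systems are nondeterministic, and we have not determined the largest critical delay of deterministic systems with a single initial state.

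\end{document}
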